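\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Anti-concentration inequalities for log-concave vectors in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a log-concave density on $\R^n$ with mean zero and identity covariance. We prove the sharp bound $f^2(t)\,(n+1-|t|^2)\le 1$, with its equality cases, for $|t|^2\le (n+1)/3$ in every dimension and for $|t|^2\le (n+1)/2$ when $n\ge 200$. At an arbitrary point the bound holds with $1$ replaced by a constant that is at most $3$ and tends to $1$ as $n+1-|t|^2\to\infty$. For $n=1$ we recover an inequality of Gaxiola, Melbourne, Pigno and Pollard. For $n\ge3$ the proofs use the sharp slicing theorem from a recent preprint of OpenAI.
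\end{abstract}
\maketitle

\section{Introduction}

This paper asks how large a log-concave density on $\R^n$ can be at a given point when its mean and covariance are prescribed. On the line, Gaxiola, Melbourne, Pigno and Pollard \cite[Theorem 1.1]{GMPP} showed that a variable $X$ with mean $\mu$ and log-concave density $f$ satisfies
\begin{equation}\label{eq:line}
2\Var(X)\le \frac1{f^2(t)}+(\mu-t)^2,
\end{equation}
with equality for asymmetric Laplace distributions with mode $t$. Our first theorem extends \eqref{eq:line} to higher dimensions. Densities are always taken upper semicontinuous.

\begin{thm}\label{thm:sharp}
Let $X$ be a random vector in $\R^n$ with log-concave density $f$, mean $\mu$ and covariance matrix $\Sigma$. For $t\in\R^n$ put $r^2=\langle \Sigma^{-1}(\mu-t),\mu-t\rangle$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $r^2\le (n+1)/3$;
\item[(ii)] $n\ge 200$ and $r^2\le (n+1)/2$;
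\item[(iii)] $n=1$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
n+1\le \frac{1}{f^2(t)\det\Sigma}+r^2 .
\end{equation}
Equality holds if and only if $X$ is distributed as $t+\sum_{i=0}^nE_iz_i$, where the $E_i$ are independent standard exponential variables and $z_0,\dots,z_n$ are the vertices of an $n$-dimensional simplex containing the origin.
\end{thm}

For $n=1$, multiplying \eqref{eq:main} by $\Var(X)$ gives \eqref{eq:line}. For $t=\mu$ we obtain
\[
f^2(\mu)\det\Sigma\le\frac1{n+1},
\]
which on the line goes back to Hensley \cite{Hen} in the symmetric case and to Fradelizi \cite{Fra} in general. This central case follows quickly from the sharp slicing theorem and the standard use of Ball's bodies \cite{Ball,Kla06}. The difficulty lies in moving $t$ away from the mean.

Our second theorem has no restriction on $n$ or $t$, and loses only a dimension-free factor.

\begin{thm}\label{thm:all}
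In the notation of Theorem \ref{thm:sharp}, for every $n\ge1$ and every $t\in\R^n$,
\[
n+1\le \frac{C}{f^2(t)\det\Sigma}+r^2,
\qquad C=\min\Big\{3,\ 1+500\,e^{-\sqrt{(n+1-r^2)_+}}\Big\}.
\]
\end{thm}

To compare with earlier work, let $\mathcal F_n(t)$ be the supremum of $f(t)$ over log-concave densities on $\R^n$ with mean zero and identity covariance. Feng, Guntuboyina, Kim and Samworth \cite[Proposition S3]{FGKS} characterized $\mathcal F_1$. They showed in particular that $\mathcal F_1\le 1$ and that $\mathcal F_1(t)=(2-t^2)^{-1/2}$ for $|t|<1$, which also yields \eqref{eq:line}. In higher dimensions, bounds with dimension-dependent constants appear in \cite{LV,KS}. The estimate $\mathcal F_n\le C_0^n$ for a universal $C_0$ is the slicing theorem of Klartag and Lehec \cite{KL}. The sharp form of that theorem, from the OpenAI preprint \cite{OAI}, gives $\mathcal F_n\le1$, which is attained on the sphere $|t|^2=n$. Our theorems describe the envelope inside this sphere, because the extremal vectors of Theorem \ref{thm:sharp} exist for every $r^2\in[0,n]$ (Lemma \ref{lem:laplace}).

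\begin{cor}\label{cor:envelope}
For $|t|^2\le n$,
\[
1\le (n+1-|t|^2)\,\mathcal F_n^2(t)\le\min\Big\{3,\ 1+500\,e^{-\sqrt{n+1-|t|^2}}\Big\}.
\]
Moreover $\mathcal F_n(t)=(n+1-|t|^2)^{-1/2}$ if $|t|^2\le(n+1)/3$, or if $n\ge200$ and $|t|^2\le (n+1)/2$.
\end{cor}

Since $\mathcal F_n\le 1$, inequality \eqref{eq:main} also holds for $r^2\ge n$. We expect it to hold for all $t$, but we do not prove this. Between the ranges of Theorem \ref{thm:sharp} and $r^2=n$ we obtain it only up to the factor $C$.

For $n\ge3$ our proofs depend on the main theorems of the preprint \cite{OAI}, which we quote as Theorem \ref{thm:slicing} and do not reprove. For $n\le2$ both of our theorems are independent of \cite{OAI}, as we show at the end of Section \ref{sec:sharp}.

The paper is arranged as follows. Section \ref{sec:def} fixes notation, lists the results we quote, and states a one-dimensional lemma. In Section \ref{sec:all} we lift $X$ to the epigraph of $-\log f$ and prove Theorem \ref{thm:all}. The same argument shows that a counterexample to \eqref{eq:main} would have entropy close to $n-\log f(t)$. In Section \ref{sec:sharp} we combine this with density crossing arguments along the rays from $t$, in the spirit of \cite{GMPP}, to prove Theorem \ref{thm:sharp}. Section \ref{sec:transport} contains the proof of the one-dimensional lemma.

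\section{Definitions}\label{sec:def}

For $X$ with density $f$ we write $h(X)=-\int f\log f$. Throughout, $N=n+1$. For a log-concave $X$ in $\R^n$ and a point $t$ with $f(t)>0$, we set
\[
\eta=N-r^2,\qquad \rho=\eta\, f^2(t)\det\Sigma,\qquad \delta=n-h(X)-\log f(t).
\]
These quantities are unchanged when the same invertible affine map is applied to $X$ and $t$. Inequality \eqref{eq:main} says that $\rho\le1$, and Theorem \ref{thm:all} says that $\rho\le C$. Both inequalities are trivial, and strict, if $f(t)=0$ or $\eta\le0$.

For a convex body $K$ we denote its volume by $|K|$, and the mean and covariance of the uniform distribution on $K$ by $b_K$ and $\Sigma_K$. The symbol $\preceq$ denotes the semidefinite order.

\begin{thm}[{\cite[Theorems 1.1 and 1.2]{OAI}}]\label{thm:slicing}
Every random vector $W$ in $\R^d$ with a log-concave density satisfies
\begin{equation}\label{eq:entropy}
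h(W)\ge d+\tfrac12\log\det\Cov(W).
\end{equation}
Every convex body $K\subset\R^n$ satisfies
\begin{equation}\label{eq:simplex}
\det\Sigma_K\le\frac{(n!\,|K|)^2}{(n+1)^{n+1}(n+2)^n},
\end{equation}
with equality if and only if $K$ is a simplex.
\end{thm}

The statement about convex bodies is trivial for $n=1$. For $n=2$ it is due to Campi, Colesanti and Gronchi \cite{CCG}, with the equality case by Saroglou \cite{Sar}. We also use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pre}, and the following classical facts.

\begin{lem}\label{lem:classical}
Let $Y$ be a real log-concave variable with variance $\sigma^2>0$.
\begin{enumerate}
\item[(a)] {\rm(Bobkov \cite{Bob})} If $\xi$ is $C^1$ on the interior of the support of $Y$ and $\E\,\xi'(Y)^2<\infty$, then $\xi(Y)\in L^2$ and $\Var\xi(Y)\le12\sigma^2\,\E\,\xi'(Y)^2$.
\item[(b)] {\rm(Lov\'asz--Vempala \cite[Lemma 5.7]{LV})} $\mathbb P(|Y-\E Y|>\ell\sigma)\le e^{1-\ell}$ for $\ell\ge1$.
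\end{enumerate}
In $\R^n$ the following hold.
\begin{enumerate}
\item[(c)] {\rm(Ball \cite{Ball}; see \cite[Section 2.5]{BGVV} for the non-even case)} If $f$ is log-concave, $f(0)>0$ and $c>0$, then $\{x:\int_0^\infty s^nf(sx)\,ds\ge c\}$ is convex.
\item[(d)] {\rm(Kannan--Lov\'asz--Simonovits \cite[Theorem 4.1]{KLS})} If a convex body $K$ contains the origin, then $\langle\Sigma_K^{-1}b_K,b_K\rangle\le n(n+2)$.
\end{enumerate}
\end{lem}

The last lemma of this section concerns a log-concave family of measures on the line. It bounds the velocity $B$ of the mean in terms of the first two derivatives of the total mass.

\begin{definition}
A pair $(k,\gamma)$ is admissible if it equals $(\frac{10}3,\frac43)$, or $(\ell+\frac13,\,35e^{-\ell})$ for some $\ell\ge4$.
\end{definition}

\begin{lem}\label{lem:transport}
Let $c\in\R$ and let $q$ be positive and log-concave on $\Omega=\{(\beta,y):\beta>0,\ y>c\beta\}$. Suppose that
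\[
G(\beta,y)=\int_{c\beta}^yq(\beta,s)\,ds\qquad\text{and}\qquad Z(\beta)=\int_{c\beta}^\infty q(\beta,s)\,ds
\]
are finite and smooth on $\Omega$ and $(0,\infty)$ respectively, and that $Z(1)=1$, $Z'(1)\ge0$ and $\partial_\beta G(1,\cdot)\ge0$. Let $\sigma^2$ be the variance of the density $q(1,\cdot)$, and put
\[
R=-(\log Z)''(1),\qquad B=\int_c^\infty\big(Z'(1)G(1,y)-\partial_\beta G(1,y)\big)\,dy .
\]
Then the last integral converges, and for every admissible pair $(k,\gamma)$,
\[
2B-R\le\gamma\sigma^2+2k\sigma Z'(1).
\]
\end{lem}

\section{Arbitrary points}\label{sec:all}

We apply \eqref{eq:entropy} in dimension $n+1$, to an exponential measure on an epigraph. Exponential measures on cones are used in a similar way in \cite{Kla18,FM}. The dilation parameter $\beta$ below is the one used to prove the varentropy bound in \cite{FMW}.

\begin{prop}\label{prop:lift}
Let $X$ be log-concave and $f(t)>0$. Then $\delta\ge0$, and there is $\sigma\ge1$ such that
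\begin{align}
f^2(t)\det\Sigma&\le e^{-2\delta}\sigma^{-2},\label{eq:lift1}\\
\eta&\le(1+\gamma)\sigma^2+2\delta(1+k\sigma)\label{eq:lift2}
\end{align}
for every admissible pair $(k,\gamma)$.
\end{prop}

\begin{proof}
\emph{Step 1: the lift.} Assume first that $-\log f$ is smooth on $\R^n$, with Hessian between two positive multiples of the identity. By affine invariance we may take $t=0$ and $\Sigma=I$. Write $f=f(0)e^{-V}$, so that $V(0)=0$ and $\delta=n-\E V$. Here and below, functions on $\R^n$ inside expectations are evaluated at $X$. By convexity,
\[
D(x)\coloneqq\langle x,\nabla V(x)\rangle-V(x)\ge0 .
\]
If $\psi$ is smooth and $\psi,\nabla\psi$ grow polynomially, integration by parts gives $\E[\psi\,\langle X,\nabla V\rangle]=\E[n\psi+\langle X,\nabla\psi\rangle]$. Therefore
\begin{equation}\label{eq:ibp}
\E\langle X,\nabla V\rangle=n,\qquad \E D=\delta,\qquad \Cov(D,\psi)=\E\langle X,\nabla\psi\rangle-\Cov(V,\psi).
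\end{equation}
In particular $\delta\ge0$.

Let $E$ be a standard exponential variable independent of $X$, and set
\[
a=\Cov(V,X)\in\R^n,\qquad U(x)=V(x)-\langle a,x\rangle,\qquad Y=U(X)+E .
\]
Then $U(X)$ is uncorrelated with $X$, and
\begin{equation}\label{eq:sigma}
\sigma^2\coloneqq\Var Y=1+\Var U=1+\Var V-|a|^2\ge1 .
\end{equation}
The vector $(X,Y)$ has the log-concave density $f(0)e^{-y-\langle a,x\rangle}\one_{\{y\ge U(x)\}}$. Its entropy is $h(X)+1$ and its covariance has determinant $\sigma^2$. Thus \eqref{eq:entropy} gives $h(X)\ge n+\log\sigma$, which is \eqref{eq:lift1}.

\emph{Step 2: dilating the epigraph.} For $\beta>0$ define
\[
q(\beta,y)=f(0)\int_{\R^n}e^{-y-\langle a,x\rangle}\one_{\{y\ge\beta U(x/\beta)\}}\,dx .
\]
The function $\beta U(x/\beta)$ is jointly convex, so $q$ is log-concave by Pr\'ekopa's theorem. It is positive exactly on the set $\Omega$ of Lemma \ref{lem:transport} with $c=\min U$, and $q(1,\cdot)$ is the density of $Y$. In the notation of that lemma,
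\[
Z(\beta)=f(0)\beta^n\int e^{-\beta V},\qquad
G(\beta,y)=f(0)\int\big(e^{-\beta V(x/\beta)}-e^{-y-\langle a,x\rangle}\big)_+\,dx .
\]
The first formula shows that $Z$ is smooth, with
\[
Z(1)=1,\qquad Z'(1)=\delta,\qquad R=n-\Var V .
\]
After the substitution $x\mapsto\beta x$, the second formula is the integral of a smooth function over $\{U\le y/\beta\}$. By the implicit function theorem, the radial function of this set about the minimizer of $U$ is smooth in the direction and in $y/\beta>c$. Hence $G$ is smooth on $\Omega$. Since $\partial_\beta[\beta V(x/\beta)]=-D(x/\beta)$, differentiation under the integral gives
\[
\partial_\beta G(1,y)=\E\big[D\,\one_{\{U<y\}}\big]\ge0 .
\]
So Lemma \ref{lem:transport} applies. By Fubini's theorem,
\[
B=\int_\R\Big(\delta\,\mathbb P(Y\le y)-\E\big[D\,\one_{\{U<y\}}\big]\Big)dy=\E[DU]-\delta\,\E Y=\Cov(D,U)-\delta .
\]
Using \eqref{eq:ibp} and $\Cov(V,U)=\Var U=\sigma^2-1$, we get $B=N-\sigma^2-\langle a,\mu\rangle-\delta$. Also $|a|^2=N-R-\sigma^2$ by \eqref{eq:sigma}. Consequently
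\[
\eta=N-|\mu|^2\le N-2\langle a,\mu\rangle+|a|^2=\sigma^2+2\delta+2B-R,
\]
and the lemma gives \eqref{eq:lift2}.

\emph{Step 3: approximation.} For general $f$, let $f_j$ be the density proportional to $(f*\varphi_j)(x)e^{-|x|^2/j}$, where $\varphi_j$ is the centered Gaussian density with covariance $I/j$. Each $f_j$ satisfies the assumption of Step 1. We have $f_j\to f$ off the boundary of the support of $f$. Since $f$ decays exponentially, there is also a uniform bound $f_j(x)\le c_1e^{-c_2|x|}$ with $c_2>0$. By dominated convergence, the means, covariances and entropies converge.

If $t$ is interior to the support, the corresponding numbers $\sigma_j$ are bounded by \eqref{eq:lift1}, and we pass to the limit along a subsequence. If $t$ is a boundary point with $f(t)>0$, we approach it along a segment from an interior point. The values of $f$ then tend to $f(t)$, by log-concavity and upper semicontinuity, and we pass to the limit in the same way.
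\end{proof}

Note that \eqref{eq:lift1} contains the bound
\begin{equation}\label{eq:sup}
\|f\|_\infty^2\det\Sigma\le1 .
\end{equation}

\begin{cor}\label{cor:small}
We always have $\rho<3$. If $\rho\ge1$, then
\begin{equation}\label{eq:delta}
\delta<1.31,\qquad e^{2\delta}\le N,
\end{equation}
and for every $\ell\ge4$,
\begin{equation}\label{eq:fine}
\log\rho+2\delta\Big(1-\frac4\eta-\frac{\ell+1/3}{\sqrt\eta}\Big)\le35e^{-\ell}.
\end{equation}
\end{cor}

\begin{proof}
We may assume $\eta>0$. With $H=\eta/\sigma^2$, Proposition \ref{prop:lift} reads
\begin{equation}\label{eq:H}
\rho\,e^{2\delta}\le H\le1+\gamma+2\delta(\sigma^{-2}+k\sigma^{-1}).
\end{equation}
The pair $(\frac{10}3,\frac43)$ gives $H\le(7+26\delta)/3$. Maximizing over $\delta$, we obtain
\[
\rho\le e^{-2\delta}\,\frac{7+26\delta}3\le\frac{13}3e^{-6/13}<3 .
\]

Now let $\rho\ge1$. Then $e^{2\delta}\le H\le\eta\le N$. The convex function $s\mapsto e^{2s}-(7+26s)/3$ is negative at $0$, nonpositive at $\delta$ and positive at $1.31$. Hence $\delta<1.31$, and so $1\le H<16$. Substitute $\sigma^{-1}=\sqrt{H/\eta}$ in \eqref{eq:H}, subtract $1$ from both sides of its second inequality, and divide by $\sqrt H$. This gives
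\[
\log\rho+2\delta\le\log H\le\sqrt H-\frac1{\sqrt H}\le\gamma+2\delta\Big(\frac4\eta+\frac k{\sqrt\eta}\Big).
\]
The pair $(\ell+\frac13,35e^{-\ell})$ yields \eqref{eq:fine}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Since $\rho<3$, it remains to show that $\rho\le1+500e^{-\sqrt\eta}$, and we may assume $\rho\ge1$. If $\sqrt\eta<5.5$, this holds because $500e^{-5.5}>2$. Otherwise take $\ell=\sqrt\eta-\frac32$ in \eqref{eq:fine}. The bracket there is at least $\eta^{-1/2}-4\eta^{-1}\ge0$, so $\log\rho\le157e^{-\sqrt\eta}\le1$. As $e^s\le1+2s$ on $[0,1]$, we conclude that $\rho\le1+314e^{-\sqrt\eta}$.
\end{proof}

\section{The sharp inequality}\label{sec:sharp}

We start with the extremal distributions. For $n=1$ they are the asymmetric Laplace distributions.

\begin{definition}
A random vector is simplicial Laplace with apex $t$ if it is distributed as $t+\sum_{i=0}^nE_iz_i$, where the $E_i$ are independent standard exponential variables and the $z_i$ are the vertices of an $n$-dimensional simplex $K$ with $0\in K$.
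\end{definition}

\begin{lem}\label{lem:laplace}
Such a vector has the log-concave density $f(x)=e^{-\|x-t\|_K}/(n!\,|K|)$, where $\|\cdot\|_K$ is the gauge of $K$. If $w=(w_0,\dots,w_n)$ are the barycentric coordinates of $0$ in $K$, then
\[
f^2(t)\det\Sigma=|w|^2,\qquad r^2=N-|w|^{-2}.
\]
In particular $\rho=1$, and every triple $(\mu,\Sigma,t)$ with $r^2\le n$ occurs.
\end{lem}

\begin{proof}
Take $t=0$. The sum $S=\sum E_i$ has density $s^ne^{-s}/n!$, and $X/S$ is uniform on $K$ and independent of $S$. So $X$ has density $(n!\,|K|)^{-1}\int_0^\infty e^{-s}\one_{sK}\,ds$, as claimed.

Let $T$ be the matrix with columns $z_i$, and let $\mathbf e=(1,\dots,1)\in\R^N$. Then $\mu=T\mathbf e$, $\Sigma=TT^{\mathsf T}$ and $\ker T=\R w$. Thus $r^2$ is the squared length of the projection of $\mathbf e$ onto $w^\perp$, which is $N-|w|^{-2}$. The maximal minors of $T$ are $\pm n!\,|K|w_i$, so the Cauchy--Binet formula gives $\det\Sigma=|w|^2/f^2(0)$. Finally, $|w|^2$ takes every value in $[1/N,1]$, and any two triples with the same $r$ are affinely equivalent.
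\end{proof}

The next proposition replaces the convex domination by an asymmetric Laplace variable in \cite[Proposition 3.3]{GMPP}. We compare $f$ with the exponential of the gauge of one of Ball's bodies. The moment comparisons on a single ray are classical, see \cite{Bor}, and we include their short proofs.

\begin{prop}\label{prop:rays}
Suppose that $t=0$, $f(0)>0$ and $\Sigma-\mu\mu^{\mathsf T}/N=I$. Put $m=\sqrt{(n+2)/N}\,\mu$. Then $|m|^2=(n+2)r^2/\eta$. Moreover, there are a convex body $K\ni0$ and a measurable function $\lambda:\R^n\to(0,1]$ such that the quantities
\[
v=\E\lambda(X),\qquad\varepsilon=\frac1v-1,\qquad\Gamma=\E\big[(1-\lambda(X))XX^{\mathsf T}\big],\qquad M=N(n+2)v\,\Sigma_K
\]
have the following properties.
\begin{enumerate}
\item[(a)] $v\ge e^{-\delta/N}$.
\item[(b)] $\mu=Nv\,b_K$ and $M\succeq I+\Gamma-\varepsilon mm^{\mathsf T}$.
\item[(c)] $\rho\det M\le v^{n+2}$.
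\item[(d)] If $v=1$ and $\rho\ge1$, then $\rho=1$ and $X$ is simplicial Laplace with apex $0$.
\end{enumerate}
\end{prop}

\begin{proof}
From $\Sigma=I+\mu\mu^{\mathsf T}/N$ we get $\det\Sigma=1+|\mu|^2/N$, $r^2=|\mu|^2/\det\Sigma$ and $\eta=N/\det\Sigma$. This gives the formula for $|m|^2$, as well as
\begin{equation}\label{eq:normal}
\rho=Nf^2(0),\qquad \E XX^{\mathsf T}=I+mm^{\mathsf T}.
\end{equation}

Define a positively homogeneous function $\|\cdot\|$, with values in $[0,\infty]$, and a function $g$ by
\[
\int_0^\infty s^nf(sx)\,ds=n!\,f(0)\|x\|^{-N},\qquad g(x)=f(0)e^{-\|x\|}.
\]
The set $\{\|x\|\le1\}$ is convex by Lemma \ref{lem:classical}(c). It contains $0$, has positive volume, and is bounded since $f$ decays exponentially. Let $K$ be its closure.

Fix a unit vector $\theta$ and write $I_j(\psi)=\int_0^\infty s^{j-1}\psi(s\theta)\,ds$. If $\|\theta\|=\infty$, then $f$ and $g$ vanish on the open ray through $\theta$. We put $\lambda=1$ on such rays and at the origin. On any other ray $I_{n+1}(g)=I_{n+1}(f)>0$, and we put $\lambda=I_n(g)/I_n(f)$.

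On such a ray, log-concavity shows that $\{s:f(s\theta)\ge g(s\theta)\}$ is an interval containing $0$. Let $s_0$ be its right endpoint. If $s_0\in\{0,\infty\}$, then $f=g$ almost everywhere on the ray. Otherwise we integrate $(s_0-s)s^{n-1}(f-g)\ge0$ and find $I_n(f)\ge I_n(g)$. In both cases $\lambda\le1$, with equality only if $f=g$ almost everywhere on the ray.

Next let $\tilde g(x)=f(0)\lambda^{-N}e^{-\|x\|/\lambda}$, where $\lambda=\lambda(x)$. Since $I_j(\tilde g)=\lambda^{j-N}I_j(g)$, the functions $\tilde g$ and $f$ have the same $I_n$ and the same $I_{n+1}$. The set $\{s>0:f(s\theta)>\tilde g(s\theta)\}$ is an interval. If it is empty, then $f=\tilde g$ almost everywhere on the ray. Otherwise let $s_1\le s_2$ be its endpoints. We have $s_2<\infty$, since otherwise $(s-s_1)s^{n-1}(f-\tilde g)$ would have a positive integral. Integrating $(s-s_1)(s-s_2)s^{n-1}(\tilde g-f)\ge0$, we obtain in all cases
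\begin{equation}\label{eq:second}
I_{n+2}(f)\le I_{n+2}(\tilde g)=\lambda\, I_{n+2}(g).
\end{equation}

We now integrate over $\theta$. The function $\tilde g$ is a probability density. Also $\E[\|X\|/\lambda(X)]=n$, because $\|\theta\|I_{n+1}(f)=nI_n(g)=n\lambda I_n(f)$. Nonnegativity of relative entropy and Jensen's inequality give
\[
h(X)\le-\E\log\tilde g(X)=n-\log f(0)+N\,\E\log\lambda(X)\le n-\log f(0)+N\log v,
\]
which is (a).

By the definition of $\lambda$, \eqref{eq:second}, \eqref{eq:normal} and $1/\lambda\ge2-\lambda$,
\[
\int g=v,\qquad\int x\,g=\mu,\qquad\int xx^{\mathsf T}g\succeq I+mm^{\mathsf T}+\Gamma .
\]
On the other hand $g=f(0)\int_0^\infty e^{-s}\one_{sK}\,ds$ almost everywhere. Hence
\[
v=n!\,f(0)|K|,\qquad\mu=Nv\,b_K,
\]
and
\[
\int xx^{\mathsf T}g=N(n+2)v\,(\Sigma_K+b_Kb_K^{\mathsf T})=M+\frac{mm^{\mathsf T}}v .
\]
This proves (b). By \eqref{eq:simplex} and \eqref{eq:normal},
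\[
\det M\le\frac{v^n(n!\,|K|)^2}{N}=\frac{v^{n+2}}{Nf^2(0)}=\frac{v^{n+2}}\rho,
\]
with equality only if $K$ is a simplex. This proves (c).

If $v=1$, then $\lambda(X)=1$ almost surely, so $f=g$ almost everywhere. If also $\rho\ge1$, then (b) and (c) give $1\le\rho\le\rho\det M\le1$. So $\rho=1$ and $K$ is a simplex, and (d) follows from Lemma \ref{lem:laplace}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Simplicial Laplace vectors with apex $t$ give equality by Lemma \ref{lem:laplace}. Conversely, suppose that $\rho\ge1$. Then $r^2<N$. After translating so that $t=0$, the matrix $\Sigma-\mu\mu^{\mathsf T}/N$ is therefore positive definite, and a linear map makes it the identity. By Proposition \ref{prop:rays}(d), it suffices to show that $v=1$.

Assume that $v<1$. By Proposition \ref{prop:rays}(c),
\begin{equation}\label{eq:contra}
(1+\varepsilon)^{n+2}\det M\le1 .
\end{equation}
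Whenever $\varepsilon|m|^2<1$, part (b) gives
\begin{equation}\label{eq:det}
\det M\ge\det(I+\Gamma)\big(1-\varepsilon\langle(I+\Gamma)^{-1}m,m\rangle\big)\ge(1+\tr\Gamma)(1-\varepsilon|m|^2).
\end{equation}

\emph{Case} (i). Here $|m|^2\le(n+2)/2$. Write $1+\varepsilon=e^u$ with $u>0$, and put $\omega=(n+2)u$. We claim that
\begin{equation}\label{eq:numeric}
\frac{e^u-1}u<\frac{2(1-e^{-\omega})}{\omega}.
\end{equation}
The left side increases with $u$ and the right side decreases with $\omega$. By Proposition \ref{prop:rays}(a) and \eqref{eq:delta},
\[
u\le\delta/N\le\delta e^{-2\delta},\qquad\omega=Nu+u\le\delta+\delta e^{-2\delta},\qquad \delta<1.31,
\]
and the bound on $\omega$ is increasing in $\delta$. If $\delta\le1.2$, then $u\le1/(2e)<0.19$ and $\omega<1.31$, so the number $1.11$ separates the two sides of \eqref{eq:numeric}. If $1.2<\delta<1.31$, then $u<0.11$ and $\omega<1.41$, and the number $1.06$ separates them. This proves the claim. It follows that
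\[
\varepsilon|m|^2\le\frac\omega2\cdot\frac{e^u-1}u<1-e^{-\omega}.
\]
By \eqref{eq:det}, $\det M>e^{-\omega}=(1+\varepsilon)^{-(n+2)}$, which contradicts \eqref{eq:contra}.

\emph{Case} (ii). Here $|m|^2\le n+2$ and $\eta\ge100$. Taking $\ell=8$ in \eqref{eq:fine} gives
\[
2\delta\Big(1-\frac1{25}-\frac56\Big)\le35e^{-8},
\]
so $\delta<0.047$. Proposition \ref{prop:rays}(a) then yields
\[
0<\tau\coloneqq(n+2)\varepsilon\le(n+2)(e^{\delta/N}-1)<0.05 .
\]
By \eqref{eq:contra}, \eqref{eq:det} and Bernoulli's inequality, $(1-\tau^2)(1+\tr\Gamma)\le1$. That is,
\begin{equation}\label{eq:upper}
\tr\Gamma\le\frac{\tau^2}{1-\tau^2}.
\end{equation}

For a lower bound, let $L=1-v$. Since $\det\Sigma\ge1$, \eqref{eq:sup} gives $f\le1$. The probability density $(1-\lambda)f/L$ is thus bounded by $1/L$, and its entropy is at least $\log L$. Its second moment is $\tr\Gamma/L$. As Gaussians maximize entropy for a given second moment,
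\[
\tr\Gamma\ge\frac n{2\pi e}L^{1+2/n}=\frac{n^{-2/n}}{2\pi e}(nL)^{1+2/n}.
\]
For $n\ge200$ we have $n^{-2/n}\ge0.94$ and $nL=n\tau/(n+2+\tau)\ge0.98\tau$. Hence $\tr\Gamma\ge\tau^{1.01}/19$. Together with \eqref{eq:upper}, this gives $1-\tau^2\le19\tau^{0.99}$. For $\tau<0.05$ the left side exceeds $0.99$ and the right side is less than $0.99$, a contradiction.

\emph{Case} (iii). In any dimension, Proposition \ref{prop:rays}(b) and Lemma \ref{lem:classical}(d) give
\[
\langle M^{-1}m,m\rangle=v\langle\Sigma_K^{-1}b_K,b_K\rangle\le n(n+2)v .
\]
Since $I\preceq M+\varepsilon mm^{\mathsf T}$, it follows that $1\le\big(1+n(n+2)(1-v)\big)\det M$. By part (c),
\begin{equation}\label{eq:low}
\rho\le v^{n+2}\big(1+n(n+2)(1-v)\big).
\end{equation}
For $n=1$ the right side is $v^3(4-3v)$, which is less than $1$ when $v<1$. This contradicts $\rho\ge1$.
\end{proof}

Corollary \ref{cor:envelope} follows from the two theorems and Lemma \ref{lem:laplace}.

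We finish by checking that \cite{OAI} is not needed when $n\le2$. Proposition \ref{prop:rays}, \eqref{eq:det} and \eqref{eq:low} use Theorem \ref{thm:slicing} only through \eqref{eq:simplex} and its equality case in dimension $n$. This covers $n=1$. For $n=2$, \eqref{eq:low} gives
\[
\rho\le v^4(9-8v)<1.19
\]
at every point with $f(t)>0$ and $\eta>0$, which is stronger than Theorem \ref{thm:all}. The same bound gives $\rho<1$ when $v\le3/4$. If $3/4<v<1$ and (i) holds, then $0<\varepsilon<1/3$ and $|m|^2\le2$. The function $(1+\varepsilon)^4(1-2\varepsilon)$ is log-concave on $[0,1/3]$, with endpoint values $1$ and $256/243$. It therefore exceeds $1$ on $(0,1/3)$, and \eqref{eq:det} again contradicts \eqref{eq:contra}.

\section{Transport and derivatives}\label{sec:transport}

The first step below is the transport proof of Pr\'ekopa's theorem with its remainder term kept. Such local forms, and their use together with a Poincar\'e inequality, go back to Ball, Barthe and Naor \cite{BBN}. The second step uses the hypothesis $\partial_\beta G\ge0$.

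\begin{proof}[Proof of Lemma \ref{lem:transport}]
Write $\delta=Z'(1)$, $p=q(1,\cdot)$ and $F_\beta=G(\beta,\cdot)/Z(\beta)$, and let $Y$ have density $p$. The increasing maps $T_\beta=F_\beta^{-1}\circ F_1$ on $(c,\infty)$ are smooth in $(\beta,y)$ by the implicit function theorem, and $T_1$ is the identity. Let $\xi=\partial_\beta T_\beta|_{\beta=1}$. Differentiating $F_\beta\circ T_\beta=F_1$ in $y$ and in $\beta$ gives
\begin{equation}\label{eq:xi}
q(\beta,T_\beta)\,T_\beta'=Z(\beta)\,p,\qquad \xi p=\delta F_1-\partial_\beta G(1,\cdot)\le\delta F_1 .
\end{equation}

\emph{Step 1.} For small $s>0$ put $T_\pm=T_{1\pm s}$ and $Z_\pm=Z(1\pm s)$. By a change of variables, the log-concavity of $q$, and \eqref{eq:xi},
\[
1\ge\int_c^\infty q\Big(1,\frac{T_++T_-}2\Big)\frac{T_+'+T_-'}2\,dy\ge\sqrt{Z_+Z_-}\int_c^\infty\frac{T_+'+T_-'}{2\sqrt{T_+'T_-'}}\;p\,dy .
\]
Hence
\[
\int_c^\infty\frac{\big(\sqrt{T_+'}-\sqrt{T_-'}\big)^2}{2\sqrt{T_+'T_-'}}\;p\,dy\le(Z_+Z_-)^{-1/2}-1=\frac{Rs^2}2+o(s^2).
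\]
At each $y$, the fraction in the integrand equals $\frac12s^2\xi'(y)^2+o(s^2)$. Fatou's lemma gives $\E\,\xi'(Y)^2\le R$. By Lemma \ref{lem:classical}(a), $\xi(Y)$ is square integrable and $\Var\xi(Y)\le12\sigma^2R$. In particular the integral defining $B$ converges, and $B=\E\,\xi(Y)$.

\emph{Step 2.} Fix $y>c$ and let $\alpha=\mathbb P(Y>y)\in(0,1)$. By \eqref{eq:xi} and the Cauchy--Schwarz inequality,
\begin{align*}
(1-\alpha)B&=\E\big[\xi(Y)\one_{\{Y\le y\}}\big]+\Cov\big(\xi(Y),\one_{\{Y>y\}}\big)\\
&\le\delta\,\E(y-Y)_++\sigma\sqrt{12R\,\alpha(1-\alpha)} .
\end{align*}
Suppose that
\begin{equation}\label{eq:pair}
\frac{\E(y-Y)_+}{1-\alpha}\le k\sigma\qquad\text{and}\qquad\frac{12\alpha}{1-\alpha}\le\gamma .
\end{equation}
Then $2B-R\le2k\sigma\delta+2\sigma\sqrt{\gamma R}-R\le2k\sigma\delta+\gamma\sigma^2$, as required. It remains to find, for each admissible pair, a point $y$ satisfying \eqref{eq:pair}.

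For the pair $(\frac{10}3,\frac43)$, choose $y$ with $\alpha=\frac1{10}$. Then $12\alpha/(1-\alpha)=\frac43$, and
\begin{align*}
\frac{\E(y-Y)_+}{1-\alpha}&\le\E[Y\mid Y>y]-\E[Y\mid Y\le y]\\
&=\frac{\Cov(Y,\one_{\{Y>y\}})}{\alpha(1-\alpha)}\le\frac\sigma{\sqrt{\alpha(1-\alpha)}}=\frac{10}3\sigma .
\end{align*}

For the pair $(\ell+\frac13,35e^{-\ell})$ with $\ell\ge4$, choose $y=\E Y+\ell\sigma$. Lemma \ref{lem:classical}(b) gives $\alpha\le e^{1-\ell}$ and, after integration, $\E(Y-y)_+\le\sigma e^{1-\ell}$. Therefore
\[
\frac{\E(y-Y)_+}{\sigma(1-\alpha)}\le\frac{\ell+e^{1-\ell}}{1-e^{1-\ell}}=\ell+\frac{\ell+1}{e^{\ell-1}-1}\le\ell+\frac13,
\qquad
\frac{12\alpha}{1-\alpha}\le\frac{12e^{1-\ell}}{1-e^{-3}}\le35e^{-\ell}.
\]
This verifies \eqref{eq:pair} and completes the proof.
\end{proof}

\end{document}
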